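\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}

\title{The Exact Optimality of Optimism in Episodic\\ Reinforcement Learning with Announced Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic algorithms are nearly optimal for some model classes and far from optimal for others. We identify a general problem that they solve exactly. Before each episode, an adversary announces a reward function and a price for each policy. We show that, for every finitely supported prior over MDPs and every number of episodes, three quantities coincide: the minimax Bayesian regret, the worst-case regret of posterior sampling, and the smallest sum of exploration bonuses that an optimistic algorithm can guarantee. No constant, logarithmic or model-complexity factor is lost. It follows that the frequentist minimax regret of any model class in this problem equals the worst-case Bayesian regret of posterior sampling. For tabular MDPs with $S$ states, $A$ actions and $K$ episodes of length $H$, this value is $\widetilde\Theta(\min\{HK,S\sqrt{H^3AK}\})$, which accounts for the extra $\sqrt S$ in model-optimistic bounds. When the adversary instead sets trajectory rewards and available actions, posterior sampling can be arbitrarily suboptimal. Averaging optimal occupancy measures is then optimal within a factor $2H+1$, again for every prior.
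\end{abstract}

\section{Introduction}
An agent in an unknown Markov decision process (MDP) has to collect reward while finding out how its actions affect the state. The most common way to do both is to act as though the uncertain parts of the environment were favorable. This principle of \emph{optimism} goes back to the bandit literature \citep{LR85}, and it is behind most regret bounds in reinforcement learning (RL).

Optimism comes in two forms. A \emph{model-optimistic} agent plans in a plausible model, which it either selects from a confidence set \citep{JOA10} or, in the randomized version, draws from a posterior \citep{Tho33,ORV13}. A \emph{value-optimistic} agent plans in a reference model and adds an exploration bonus \citep{AOM17}. \citet{NPB20} showed that, for convex confidence sets specified separately at each state-action pair, these forms are Lagrangian duals. They expressed the hope that model-optimism would also turn out to be statistically optimal, although their tabular bounds exceed the minimax rate by a factor $\sqrt S$.

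This leads to a broader question: is there a general problem for which optimism is the best strategy? For a fixed reward function it is not, since optimism ignores actions that are informative but surely suboptimal \citep{LS17,RV18}. However, the usual analysis of optimism proves more than a bound for one reward function. The upper confidence bounds hold for all policies at once, and the bonuses are summed along an arbitrary sequence of policies. The guarantee therefore survives if an adversary attaches known prices to the policies before every episode.

We prove that optimism is \emph{exactly} optimal for this stronger requirement. The argument is again a duality, now between random choices of a plausible model and exploration bonuses. The optimal bonus also tells the adversary what to do: it charges each policy its optimistic value, after which every learner has the same regret. Our contributions are as follows.
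\begin{itemize}
\item For every prior and every number of episodes, both posterior sampling and a value-optimistic algorithm attain the minimax Bayesian regret (Theorem~\ref{thm:main}).
\item For every model class, this gives an exact expression for the frequentist minimax regret (Theorem~\ref{thm:freq}). Optimism remains nearly optimal when compared with learners that face only the worst fixed task (Theorem~\ref{thm:fixed}).
\item In tabular MDPs, the rate $S\sqrt{H^3AK}$ of \citet{NPB20} is the minimax rate of the priced problem. No bonus that is optimistic for all policies can guarantee a smaller sum (Theorem~\ref{thm:tab}).
\item If prices are replaced by trajectory rewards and restrictions on the actions, sampling one model fails. Averaging the occupancy measures of the plausible models is optimal within a factor $2H+1$ (Theorem~\ref{thm:mix}).
\end{itemize}
The benchmark is always the worst case over tasks. We make no claim of optimality for each individual task.

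\section{Background on Markov Decision Processes}
\paragraph{Episodic MDPs.}
We fix a horizon $H$, a finite set of $S$ states, and at most $A$ actions in each state. A \emph{model} $P$ specifies the transition probabilities $P_h(x'|x,a)$ for $h\in[H]$. An episode produces a \emph{trajectory} $\tau=(x_1,a_1,\dots,x_H,a_H,x_{H+1})$. Its prefixes $u_h=(x_1,a_1,\dots,x_h)$ are called \emph{histories}, and a \emph{policy} maps histories to distributions over actions.

An \emph{objective} consists of an initial state $x_1$ and a known total reward $R(\tau)\in[0,H]$. The standard case is $R(\tau)=\sum_h r(x_h,a_h)$ with $r\in[0,1]$. Unknown rewards with finitely many values can be recorded in the next state, so $H=1$ covers structured bandits. Given an objective, we write $\PP_P^\pi$ for the law of $\tau$ under policy $\pi$ and model $P$, and $J_P(\pi)=\E_P^\pi[R(\tau)]$.

\paragraph{Priors and the reference model.}
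A \emph{prior} $\nu$ is any finitely supported distribution over models. It may couple different states and stages arbitrarily. Let $\PP_\nu^\pi=\sum_P\nu(P)\PP_P^\pi$ and $J_\nu(\pi)=\E_\nu^\pi[R(\tau)]$. The posterior after a history $u=u_h$ and the \emph{reference model} are
\[
\nu^{u}(P)\propto\nu(P)\prod_{l<h}P_l(x_{l+1}|x_l,a_l)
\qquad\text{and}\qquad
\hP(x'|u,a)=\sum_P\nu^{u}(P)P_h(x'|x_h,a).
\]
Running $\pi$ with the transitions $\hP$ generates $\PP_\nu^\pi$. Histories of zero likelihood under $\nu$ play no role, and we ignore them.

\paragraph{Occupancy measures.}
The occupancy measure of $\pi$ in $P$ assigns to each history $u$, and to each history-action pair $(u,a)$, its probability under $\PP_P^\pi$. Any convex combination $\bar q$ of occupancy measures is again an occupancy measure, even if the models differ. It belongs to the policy $\bar q(u,a)/\bar q(u)$ in the history-dependent model $\bar q(u,a,x')/\bar q(u,a)$. This is the joint convexity in policy and model used by \citet{NPB20}, applied to histories.

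\section{Regret Minimization with Announced Tasks}\label{sec:setting}
Fix a finite set $\Pi$ of policies, such as all deterministic Markov policies, and a closed set $\cO$ of objectives, which may be a singleton. A \emph{priced task} is an objective from $\cO$ together with a function $c:\Pi\to[0,H]\cup\{\infty\}$. Policies with finite price are \emph{available}, and at least one must be. Prices can represent deployment costs, regularizers or safety constraints.

In episode $t$, the adversary announces a task. The learner then runs an available policy $\pi_t$ in the unknown model $P$ and observes the trajectory. With values computed for the current objective, the regret is
\[
\Reg_K=\sum_{t=1}^K\Big(\max_{\pi\in\Pi}\{J_P(\pi)-c_t(\pi)\}-\{J_P(\pi_t)-c_t(\pi_t)\}\Big).
\]
The adversary sees all previous episodes. It is \emph{blind} if it has no other access to $P$, and \emph{informed} otherwise. A fixed objective with $c_t=0$ gives the usual regret.

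In that usual setting, optimality of optimism has been proved for particular classes. For tabular MDPs the minimax rate is $\sqrt{H^3SAK}$, attained up to logarithms by value-optimistic methods \citep{AOM17}; recent work removes the logarithms \citep{ZBZC26} and treats posterior sampling \citep{GH26}. For general classes, the eluder dimension and decoupling coefficients give upper bounds for optimism \citep{RV13,Zha22,CMB22}, but are not necessary for learning. The decision-estimation coefficient gives upper and lower bounds, with a gap that depends on the logarithm of the number of models \citep{FKQR21,FGH23}. Model-free variants replace this term in the upper bound by the complexity of a value class \citep{FGQRS23,LWZ25}. For the priced problem, we obtain an equality for every class.

The closest result to ours is that of \citet{RV14}, who showed that regret bounds proved through upper confidence bounds transfer to posterior sampling. We show that, with prices, bounds for \emph{all} algorithms transfer, and that neither posterior sampling nor the method of summing bonuses loses anything. Charges that make a Bayesian player indifferent appear in Weber's proof of the Gittins index theorem \citep{Web92}, and probability matching appears as a minimax strategy for prediction with few experts in \citep{GPS16}. Optimism in expectation is studied in \citep{OL21}. The policy induced by posterior-averaged optimal occupancies was considered, in its Markov form, by \citet{TLO23}. Our passage from Bayesian to frequentist regret follows \citep{BDKP15,LS19}.

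\section{Optimism with Priced Policies}\label{sec:priced}
We first study one episode with a fixed objective and posterior $\nu$. Let $\pi_P$ maximize $J_P-c$, with ties broken by any fixed rule. \emph{Posterior sampling} draws $P'\sim\nu$ and plays $\pi_{P'}$. A bonus $\CB:\Pi\to\mathbb R$ is \emph{optimistic} if
\begin{equation}\label{eq:opt}
\E_{P\sim\nu}\Big[\max_{\pi\in\Pi}\{J_P(\pi)-J_\nu(\pi)-\CB(\pi)\}\Big]\le0,
\end{equation}
and its \emph{greedy} policy maximizes $J_\nu+\CB-c$. The maximum in \eqref{eq:opt} is inside the expectation, so the bonus must cover all policies at once.

This definition includes optimism over a confidence set $\mathcal C$ of any shape. Indeed,
\[
\CB(\pi)=\sup_{\tP\in\mathcal C}J_{\tP}(\pi)-J_\nu(\pi)+H\,\nu(P\notin\mathcal C)
\]
satisfies \eqref{eq:opt}, and its greedy policy is the model-optimistic one.

Let $C(\pi)$ be an arbitrary real number for each policy, standing for the regret to be suffered after playing $\pi$. Consider the following pair of problems, one over joint distributions of models and policies and the other over bonuses:
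\begin{align}
\underset{\mu\ge0}{\text{maximize}}\quad&\sum_{P,\pi}\mu(P,\pi)\big(J_P(\pi)-J_\nu(\pi)+C(\pi)\big)
&&\text{subject to }\ \sum_\pi\mu(P,\pi)=\nu(P)\ \ \forall P,\label{eq:primal}\\
\underset{v,\,\CB}{\text{minimize}}\quad&v
&&\text{subject to \eqref{eq:opt} and }\ v\ge\CB(\pi)+C(\pi)\ \ \forall\pi.\label{eq:dual}
\end{align}
We write $\reg(\pi,c)=\E_\nu[\max_{\pi'}\{J_P(\pi')-c(\pi')\}]-J_\nu(\pi)+c(\pi)$ for the expected regret of the episode.

\begin{proposition}\label{prop:dual}
Both \eqref{eq:primal} and \eqref{eq:dual} have the value
$\Gamma=\E_\nu[\max_\pi\{J_P(\pi)-J_\nu(\pi)+C(\pi)\}]$. Moreover:
\begin{enumerate}
\item[(i)] For all prices $c$, the policy $\pi$ drawn by posterior sampling satisfies $\E[\reg(\pi,c)+C(\pi)]\le\Gamma$.
\item[(ii)] For all prices $c$, the greedy policy $\pi$ of any optimistic bonus satisfies $\reg(\pi,c)\le\CB(\pi)$.
\item[(iii)] There are prices $c^*$ such that $\reg(\pi,c^*)+C(\pi)=\Gamma$ for every available $\pi$.
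\end{enumerate}
\end{proposition}
\begin{proof}
Problem \eqref{eq:primal} separates over $P$, so its value is $\Gamma$. In \eqref{eq:dual}, the pair $v=\Gamma$, $\CB=\Gamma-C$ is feasible. Any feasible pair satisfies $\Gamma\le\E_\nu\max_\pi\{J_P-J_\nu-\CB\}+v\le v$.

For (i), the sampled policy is independent of $P$ and has the same law as $\pi_P$. The prices therefore cancel, leaving
\begin{equation}\label{eq:ps}
\E[\reg(\pi,c)]=\E_\nu[J_P(\pi_P)-J_\nu(\pi_P)].
\end{equation}
Adding $\E[C(\pi)]=\E_\nu[C(\pi_P)]$ gives the objective of \eqref{eq:primal} at the law of $(P,\pi_P)$.

For (ii), condition \eqref{eq:opt} gives
\[
\E_\nu\max\{J_P-c\}\le\max\{J_\nu+\CB-c\}=J_\nu(\pi)+\CB(\pi)-c(\pi).
\]

For (iii), let $m=\min_\pi\{J_\nu(\pi)-C(\pi)\}$ and $c_0=J_\nu-C-m$. Set $c^*=c_0$ where $c_0\le H$, and $c^*=\infty$ elsewhere. Some policy has price zero, so a policy with $c_0>H$ is never optimal in any model. Hence $\E_\nu\max\{J_P-c^*\}=\E_\nu\max\{J_P-c_0\}=\Gamma+m$. Every available policy has $J_\nu(\pi)-c^*(\pi)=C(\pi)+m$, and subtracting proves the claim.
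\end{proof}
Up to a constant, $c^*$ charges each policy its optimistic value $J_\nu+\CB$. A learner who chooses a more informative policy pays exactly what that information will later save.

\subsection{Exact regret of optimistic algorithms}
For a function $F$ of the posterior, define
\[
(\cT F)(\nu)=\max_{(x_1,R)\in\cO}\ \E_{P\sim\nu}\Big[\max_{\pi\in\Pi}\big\{J_P(\pi)-J_\nu(\pi)+\E_\nu^\pi[F(\nu^\tau)]\big\}\Big].
\]
The outer maximum is attained because the expression is continuous in $R$. Let $\Phi_0=0$ and $\Phi_k=\cT\Phi_{k-1}$, and write $\nu_t$ for the posterior at the start of episode $t$.

An \emph{optimistic scheme} chooses, from the past and the current objective, a bonus $\CB_t$ that is optimistic for $\nu_t$. Its \emph{total} is the supremum of $\E\sum_{t\le K}\CB_t(\pi_t)$ over all learners and blind adversaries. This is the quantity controlled by the usual pigeonhole and potential arguments. Our main result follows; the remaining proofs for this section are in Appendix~\ref{app:priced}.

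\begin{theorem}\label{thm:main}
For every prior $\nu$ and every $K$, each of the following equals $\Phi_K(\nu)$:
\begin{enumerate}
\item[(a)] the minimax value of $\E[\Reg_K]$ against blind adversaries, whichever player commits to a strategy first;
\item[(b)] the largest value of $\E[\Reg_K]$ that a blind adversary can force on posterior sampling;
\item[(c)] the smallest total of an optimistic scheme.
\end{enumerate}
The minimum in (c) is attained by
\[
\CB^*_t(\pi)=\E_{\nu_t}^\pi\big[\Phi_{K-t+1}(\nu_t)-\Phi_{K-t}(\nu_t^\tau)\big],
\]
and its greedy learner is minimax optimal.
\end{theorem}
The value-optimistic solution needs the functions $\Phi_k$, and we do not claim that they can be computed efficiently. Posterior sampling attains the same value without knowing $\Phi_k$, $K$ or $\cO$. It uses one posterior draw and one solution of the announced task per episode.

\paragraph{Removing the prior.}
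For a class $\cP$ of models, finite or not, let $\Reg^*_K(\cP)$ be the infimum over learners of the supremum of $\E[\Reg_K]$ over $P\in\cP$ and adversaries. The tasks may now carry information about $P$, which adds a concave envelope to the recursion:
\[
\bar\Phi_0=0,\qquad
\bar\Phi_k(\nu)=\sup\Big\{\sum_i\lambda_i(\cT\bar\Phi_{k-1})(\nu_i)\ :\ \nu=\sum_i\lambda_i\nu_i\Big\}.
\]
The supremum is over finite convex combinations. An \emph{environment prior} is a finitely supported distribution over pairs of a model in $\cP$ and a deterministic adversary. Under such a prior, posterior sampling also conditions on the announced tasks.

\begin{theorem}\label{thm:freq}
For every class $\cP$, we have $\Reg_K^*(\cP)=\sup_\nu\bar\Phi_K(\nu)$, where $\nu$ ranges over priors on $\cP$. This value is also the supremum, over environment priors, of the Bayesian regret of posterior sampling. It is attained by a learner that only plays policies that are optimal for the current task in some model of $\cP$.
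\end{theorem}
Thus a regret bound for any algorithm in the priced problem is also a Bayesian regret bound for posterior sampling, with the same constant.

\paragraph{Fixing the task.}
One might suspect that these results depend on the adversary changing the prices. For finite classes and $\sqrt K$-type bounds, this power is worth only logarithmic factors.

\begin{theorem}\label{thm:fixed}
Let $\cP$ be finite and $\rho\ge H$. Suppose that, for every fixed priced task and every $n\le K$, some learner has expected regret at most $\rho\sqrt n$ over $n$ episodes in every $P\in\cP$. Then
\[
\Reg_K^*(\cP)\le4\rho\sqrt K+70\rho\sqrt{K\log|\cP|}\,\log K,
\]
and the same bound holds for posterior sampling under every environment prior.
\end{theorem}

\subsection{The tabular setting}
Let $\cP$ contain all transition functions on $S$ states and $A$ actions. Let $\Pi$ contain all deterministic Markov policies, and let $\cO$ contain all initial states and all additive rewards with $r\in[0,1]$.

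\begin{theorem}\label{thm:tab}
Let $S\ge5$, $A\ge2$, $H\ge4$ and $\beta=S\log(K+1)+\log(SAHK^2)$. There is a prior $\nu$ such that
\[
\frac1{512}\min\big\{HK,\,S\sqrt{H^3AK}\big\}\le\Phi_K(\nu)\le\Reg_K^*(\cP)\le\min\Big\{HK,\ 14\sqrt{\beta H^3SAK(2+\log K)}+2H\Big\}.
\]
The lower bound uses a single reward function.
\end{theorem}
The rate $S\sqrt{H^3AK}$ is the one obtained in \citep{NPB20} with relative-entropy and $\chi^2$ confidence sets. By Theorem~\ref{thm:main}(c), every optimistic scheme has a total of at least this order on some prior, once $K\ge S^2AH$. This includes confidence sets that are non-convex, couple different states, or depend on the reward. Methods with regret $\sqrt{H^3SAK}$ avoid the bound because they only need to cover the optimal policy.

\section{Optimism without prices}\label{sec:unpriced}
A price can depend on what a policy would have done in states it never visits. We now let the adversary refer only to what actually happens. Fix $x_1$. An \emph{unpriced task} $z$ consists of a reward $R(\tau)\in[0,H]$ and a nonempty set of permitted actions at each history. The learner may use any permitted policy, and regret is measured against the best permitted value $V_P^*(z)$.

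For a function $C$ on trajectories, let
\[
\Gamma(z,C)=\E_\nu[V_P^*(z)]-\max_{\pi\text{ permitted}}\E_\nu^\pi[R(\tau)-C(\tau)].
\]
This is the smallest attainable sum of expected regret and expected $C$. By backward induction, the minimax Bayesian regret against blind adversaries is given by
\[
\Psi_0=0,\qquad\Psi_k(\nu)=\sup_z\Gamma\big(z,\ \tau\mapsto\Psi_{k-1}(\nu^\tau)\big).
\]
The proofs for this section are in Appendix~\ref{app:unpriced}.

\subsection{Optimism through mixtures of policies}
Posterior sampling keeps its sampled model even when the first steps of the episode make that model implausible. Without prices, this can be very costly.

\begin{proposition}\label{prop:fail}
For every $K$, there is a prior with $H=2$ and $\Psi_K(\nu)\le2$ for which posterior sampling has expected regret at least $K/4$ on a fixed unpriced task.
\end{proposition}

\subsection{Optimism through mixtures of occupancy measures}
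The remedy is to mix in the convex space of occupancy measures. Let $q^P$ be the occupancy measure, in $P$, of a deterministic optimal policy $\pi_P$ for the task. \emph{Occupancy mixing} plays
\[
\bar\pi(a|u)=\frac{\bar q(u,a)}{\bar q(u)},\qquad\bar q=\sum_P\nu(P)q^P,
\]
and takes any permitted action where $\bar q(u)=0$. This is a model-optimistic rule. In the model induced by $\bar q$, every transition is a convex combination of plausible ones, and $\bar\pi$ has value exactly $\E_\nu[V_P^*(z)]$.

The next result replaces Proposition~\ref{prop:dual}(iii). It holds however large the range of $C$ is, which matters because future regret can greatly exceed the reward of one episode.

\begin{proposition}\label{prop:toll}
For every $\nu$, unpriced task $z$ and function $C$, there is an unpriced task $z'$ such that
\[
\Gamma(z',C)\ge\frac{\E_\nu[V_P^*(z)]-\E_\nu^{\bar\pi}[R]}{2H+1}+\E_\nu^{\bar\pi}[C].
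\]
\end{proposition}
\begin{proof}[Proof sketch]
We charge each action its advantage over $\bar\pi$ in the reference model, counting both reward and the saving in $C$. All policies then look equally good to the learner. An agent who knows $P$ pays nothing on average, because its actions, averaged over $P$, have the conditional law $\bar\pi$. To keep the rewards bounded, we cap the value function, forbid actions with large advantage, and permit only the least informative actions after the cap is reached. Each change preserves the required inequality.
\end{proof}

\begin{theorem}\label{thm:mix}
For every prior $\nu$, every $K$ and every blind adversary announcing unpriced tasks, occupancy mixing satisfies $\E[\Reg_K]\le(2H+1)\Psi_K(\nu)$.
\end{theorem}
The factor is independent of $K$, of the numbers of states and actions, and of the number of models.

\section{Conclusion}
The duality between models and bonuses has a statistical counterpart. When policies carry announced prices, posterior sampling and the best optimistic bonus are both exactly minimax optimal, for every prior. When only trajectory rewards and permitted actions are announced, mixing occupancy measures is optimal within a factor linear in the horizon.

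Two questions remain. We do not know whether the factor $2H+1$ is necessary. Also, the adversary of Proposition~\ref{prop:toll} uses history-dependent tasks, so our results do not show that any optimistic method is competitive with the minimax regret for Markov tasks alone.

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs of Results for Priced Policies}\label{app:priced}
Let $D(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Recall that $\sqrt D$ is a metric and that $D\le\min\{2,\KL\}$. We will use the following consequence of the approximate subadditivity of $D$ (cf.\ \citep{Jay09}), which we prove for completeness.

\begin{lemma}\label{lem:tv}
Let $\PP$ and $\QQ$ be laws of a finite sequence $(y_i)$ on finite sets, with conditional laws $p_i$ and $q_i$ given the past. If $\iota=\E_\QQ\sum_iD(p_i,q_i)$, then $\TV(\PP,\QQ)\le7\sqrt\iota$.
\end{lemma}
\begin{proof}
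Work under $\QQ$ and put $\xi_i=\sqrt{p_i(y_i)/q_i(y_i)}-1$. Given the past, $\xi_i$ has mean $-D(p_i,q_i)/2$ and second moment at most $D(p_i,q_i)$. Thus $\E\sum_i\xi_i^2\le\iota$ and, by orthogonality of martingale differences, $\E|\sum_i\xi_i|\le\sqrt\iota+\iota/2$.

We have $\TV(\PP,\QQ)=\E(1-L)_+$ with $L=\prod_i(1+\xi_i)^2$. If $\sum_i\xi_i^2\le1/4$, then $\log(1+\xi_i)\ge\xi_i-\xi_i^2$, so
\[
(1-L)_+\le(-\log L)_+\le2\Big|\sum_i\xi_i\Big|+2\sum_i\xi_i^2.
\]
Otherwise $(1-L)_+\le4\sum_i\xi_i^2$. Hence $\TV\le\min\{1,2\sqrt\iota+5\iota\}\le7\sqrt\iota$.
\end{proof}

\subsection{Exact optimality: the proof of Theorem~\ref{thm:main}}
Against a blind adversary, tasks and policies carry no information about $P$ beyond the past. The posterior therefore evolves as $\nu_{t+1}=\nu_t^{\tau_t}$, whatever strategies are used. Put $Z_t=\Phi_{K-t+1}(\nu_t)$, so that $Z_1=\Phi_K(\nu)$ and $Z_{K+1}=0$. In episode $t$, apply Proposition~\ref{prop:dual} with
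\[
C(\pi)=\E_{\nu_t}^\pi[\Phi_{K-t}(\nu_t^\tau)].
\]
Then $\E[C(\pi_t)]=\E[Z_{t+1}]$. Also $\Gamma\le Z_t$, with equality for the objective that attains the maximum in $\cT$.

\paragraph{Posterior sampling.}
Part (i) gives $\E[\reg(\pi_t,c_t)]\le\E[Z_t-Z_{t+1}]$. Summing shows that $\E[\Reg_K]\le\Phi_K(\nu)$ against every blind adversary.

\paragraph{Lower bound.}
Let the adversary announce the maximizing objective and the prices from part (iii). Then every learner satisfies $\E[\reg(\pi_t,c_t)]=\E[Z_t-Z_{t+1}]$, and so $\E[\Reg_K]=\Phi_K(\nu)$. This adversary and posterior sampling form a saddle point, proving (a) and (b).

\paragraph{Bonuses.}
By part (ii), the regret of the greedy learner of an optimistic scheme is at most the scheme's total. By the lower bound, every total is therefore at least $\Phi_K(\nu)$. The bonus $\CB_t^*=Z_t-C$ is at least $\Gamma-C$, so it is optimistic. For every learner,
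\[
\E\sum_t\CB_t^*(\pi_t)=\E\sum_t(Z_t-Z_{t+1})=\Phi_K(\nu).
\]
This proves (c) and the last claim.\qed

\medskip
The same telescoping gives a method for proving lower bounds. In each episode, choose any objective and any map $P\mapsto\pi_t(P)$ based on the past, and play $\pi_t(P')$ for a fresh draw $P'\sim\nu_t$. The law of $(P,\pi_t(P))$ is feasible in \eqref{eq:primal}, so along this process
\begin{equation}\label{eq:coupling}
\Phi_K(\nu)\ge\sum_{t=1}^K\E\big[J_P(\pi_t(P))-J_{\nu_t}(\pi_t(P))\big].
\end{equation}

\subsection{Frequentist regret: the proof of Theorem~\ref{thm:freq}}
Write $v=\sup_\nu\bar\Phi_K(\nu)$ and $k=K-t+1$.

\paragraph{Posterior sampling has regret at most $v$.}
Fix an environment prior. Let $\nu_t$ and $\nu_t^+$ be the conditional laws of $P$ before and after the $t$th task is announced. Then $\nu_t$ is a finite average of the possible values of $\nu_t^+$, and $\nu_{t+1}=(\nu_t^+)^{\tau_t}$. Proposition~\ref{prop:dual}(i), applied to $\nu_t^+$, gives
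\[
\E[\reg(\pi_t,c_t)+\bar\Phi_{k-1}(\nu_{t+1})]\le\E[(\cT\bar\Phi_{k-1})(\nu_t^+)]\le\E[\bar\Phi_k(\nu_t)].
\]
The claim follows by summing.

\paragraph{No learner can guarantee less.}
Fix $\nu$ and $\varepsilon>0$, and draw $P\sim\nu$. In episode $t$, take a decomposition $\nu_t=\sum_i\lambda_i\nu_{t,i}$ within $\varepsilon$ of the supremum defining $\bar\Phi_k(\nu_t)$. The adversary draws an index $i$ with probability $\lambda_i\nu_{t,i}(P)/\nu_t(P)$. Here posteriors are conditioned on these indices as well, so the posterior becomes $\nu_{t,i}$.

The adversary then announces the maximizing objective for $(\cT\bar\Phi_{k-1})(\nu_{t,i})$ and the corresponding prices from Proposition~\ref{prop:dual}(iii). By telescoping, every learner has expected regret at least $\bar\Phi_K(\nu)-K\varepsilon$, even if it observes the indices. The construction involves finitely many random choices, so it defines an environment prior. Thus $\Reg_K^*(\cP)\ge v$, and the supremum of the Bayesian regret of posterior sampling is exactly $v$.

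\paragraph{One learner works for all environments.}
Call a learner \emph{proper} if it only plays policies that are optimal for the current task in some model of $\cP$. Posterior sampling is proper. Fix a finite set of pairs of a model and a deterministic adversary. Only finitely many situations can arise against this set, so the game between these pairs and deterministic proper learners is finite. By the first step and von Neumann's minimax theorem, some mixture of proper learners has regret at most $v$ against every pair in the set.

Since the learner remembers its past, this mixture can be implemented by specifying one distribution over policies in each situation. The set of all proper learners of this form is a product of simplices, and hence compact. Regret against a fixed pair is a continuous function of finitely many coordinates. By the finite intersection property, one proper learner has regret at most $v$ against all pairs, and hence also against randomized adversaries.\qed

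\subsection{Fixed tasks: the proof of Theorem~\ref{thm:fixed}}
We use the information-ratio method of \citet{RV16}, and bound the ratio by constructing a hard fixed task. Consider one episode of posterior sampling, and let $\nu$ be the posterior after the task is announced. Define
\[
g(P)=J_P(\pi_P)-J_\nu(\pi_P),\qquad I(\pi)=\E_\nu[\KL(\PP_P^\pi\|\PP_\nu^\pi)],\qquad\bar I=\E_\nu[I(\pi_P)].
\]
By \eqref{eq:ps}, the expected regret is $\E_\nu[g]$. The mutual information between $P$ and the episode is $\bar I$. We claim that
\begin{equation}\label{eq:tail}
\nu(g\ge\delta)\le140\rho\sqrt{\bar I}/\delta\qquad\text{whenever }4\rho/\sqrt K<\delta\le H.
\end{equation}

Let $\alpha=\nu(g\ge\delta)$, which we may assume positive. By Markov's inequality, the set
\[
E=\{P:\ g(P)\ge\delta,\ I(\pi_P)\le2\bar I/\alpha\}
\]
has mass at least $\alpha/2$. Let $\nu'$ be $\nu$ conditioned on $E$. Form a fixed task with the current objective in which only the policies $\pi_P$ for $P\in E$ are available, with $c(\pi)=J_\nu(\pi)$. Every model in $E$ has optimal net value at least $\delta$. Since $\nu'\le2\nu/\alpha$, every available policy satisfies
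\[
\E_{\nu'}[\KL(\PP_P^\pi\|\PP_\nu^\pi)]\le\iota:=4\bar I/\alpha^2.
\]

Set $n=\lfloor16\rho^2/\delta^2\rfloor+1$. Then $n\le K$ and $n\le17\rho^2/\delta^2$. Take any learner for $n$ episodes of this task. Let $\QQ$ be the law of its interaction when each trajectory is drawn from $\PP_\nu^{\pi_t}$. If $P\sim\nu'$ is independent of this interaction, Pinsker's and Markov's inequalities give
\[
\Pr\big[J_P(\pi_t)-J_\nu(\pi_t)>\delta/2\big]\le2H^2\iota/\delta^2.
\]
By Lemma~\ref{lem:tv} and Jensen's inequality, the total variation distance between $\QQ$ and the true interaction with $P$ is at most $7\sqrt{n\iota}$ on average over $\nu'$. The regret of each episode is nonnegative, so the Bayesian regret under $\nu'$ is at least
\[
\frac{n\delta}2\Big(1-\frac{2H^2\iota}{\delta^2}-7\sqrt{n\iota}\Big).
\]
If $\iota\le\delta^2/(70\rho)^2$, the bracket is at least $1-2/4900-\sqrt{17}/10>1/2$. The regret then exceeds $n\delta/4>\rho\sqrt n$, contradicting the assumption. Hence $\sqrt\iota>\delta/(70\rho)$, which gives \eqref{eq:tail}.

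Integrating \eqref{eq:tail} and using $\rho\ge H$ yields
\[
\E_\nu[g]\le4\rho/\sqrt K+70\rho\sqrt{\bar I}\log K.
\]
By the chain rule, the expected values of $\bar I$ sum to at most $\log|\cP|$ over the $K$ episodes. Cauchy--Schwarz gives the bound for posterior sampling, and Theorem~\ref{thm:freq} gives it for $\Reg_K^*(\cP)$.\qed

\subsection{Tabular MDPs: the proof of Theorem~\ref{thm:tab}}
The middle inequality holds because Bayesian regret is at most worst-case regret.

\paragraph{Upper bound.}
Playing the cheapest policy gives regret at most $HK$. For the other bound, let $N_{h,t}(x,a)$ be the number of earlier visits to $(x,a)$ at stage $h$, or $1$ if there are none. Let $\mathcal C_t$ contain the models whose transitions are within $D$-divergence $\beta/N_{h,t}(x,a)$ of the empirical ones. Unvisited pairs are unconstrained, as $\beta>2$. Play the policy $\pi_t$ from a pair $(\tP_t,\pi_t)$ maximizing $J_{\tP}(\pi)-c_t(\pi)$ over $\mathcal C_t\times\Pi$.

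The empirical law $\hat p$ of $n$ samples from a law $p$ on $S$ points satisfies $\Pr[\KL(\hat p\|p)>\beta/n]\le(n+1)^Se^{-\beta}$ \citep[Theorem 11.2.1]{CT06}. By a union bound, $P\in\mathcal C_t$ for all $t$ except with probability $1/K$. The failure event contributes at most $2H$ to the expected regret.

When $P\in\mathcal C_t$, the prices cancel, and Lemma~\ref{lem:tv} bounds the regret of the episode by
\[
J_{\tP_t}(\pi_t)-J_P(\pi_t)\le7H\Big(\E_P^{\pi_t}\sum_h\frac{4\beta}{N_{h,t}(x_h,a_h)}\Big)^{1/2}.
\]
Along any run, the reciprocals of the visited counts sum to at most $SAH(2+\log K)$. Cauchy--Schwarz completes the bound.

\paragraph{Lower bound.}
We use paired perturbations of a uniform distribution, as in the lower bounds for reward-free learning \citep{JKSY20}. The same dependence on $S$ appears for adversarially chosen rewards in \citep{WBY21}. Here the reward is fixed, and \eqref{eq:coupling} lets us choose the sampling schedule ourselves.

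Let $m=\lfloor(S-2)/3\rfloor\ge S/7$. There are $m$ home states, $2m$ outcome states $(j,s)\in[m]\times\{\pm1\}$, and absorbing states \emph{good} and \emph{bad}. Any remaining states are absorbing. The reward is $1$ in \emph{good} and $0$ elsewhere. At an outcome state, action $0$ leads to \emph{bad} and all other actions lead to \emph{good}. At a home state, action $0$ stays put, as do all actions after stage $\lfloor H/2\rfloor$.

A \emph{probe} is a triple $i=(x,a,h)$ with $x$ a home state, $a\ne0$ and $h\le\lfloor H/2\rfloor$. There are $M=m(A-1)\lfloor H/2\rfloor$ probes. Under $\nu$, each probe has an independent uniform vector $\sigma^i\in\{\pm1\}^m$, and
\[
P_h((j,s)|x,a)=\frac{1+\varepsilon s\sigma^i_j}{2m},\qquad\varepsilon^2=\min\Big\{1,\frac{mM}{4K}\Big\}.
\]

Cycle through the probes in a fixed order. If episode $t$ is assigned $i=(x,a,h)$, start it at $x$. Let $\pi_t(P)$ wait until stage $h$, play $a$, and then move from $(j,s)$ to \emph{good} exactly when $s=\sigma^i_j$. With $b_j=\E_{\nu_t}[\sigma^i_j]$, the $t$th term of \eqref{eq:coupling} equals
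\[
(H-h-1)\frac{\varepsilon}{2m}\sum_{j=1}^m\big(1-\E[b_j^2]\big).
\]
The posterior of $\sigma^i$ depends only on the $n\le K/M$ earlier outcomes $Y$ of probe $i$, which are independent given $\sigma^i$. The law of each outcome has relative entropy at most $\varepsilon^2$ from uniform. Pinsker's inequality and the independence of the signs give
\[
\frac12\sum_j\E[b_j^2]\le\sum_jI(\sigma_j^i;Y)\le I(\sigma^i;Y)\le n\varepsilon^2\le\frac m4.
\]
Since $H-h-1\ge H/4$, each term of \eqref{eq:coupling} is at least $H\varepsilon/16$. Thus $\Phi_K(\nu)\ge\frac H{32}\min\{K,\sqrt{mMK}\}$. Finally, $mM\ge S^2AH/256$, which proves the bound.\qed

\section{Results for Unpriced Tasks}\label{app:unpriced}
\subsection{Mixtures of policies: the proof of Proposition~\ref{prop:fail}}
Let $n=4K^2$, and index the models by a uniformly random function $f:[n]\to[n]$. The initial state has a single action, which leads to a state $(i,j)$ with $i$ uniform. With probability $1/2$ we set $j=f(i)$, and otherwise $j$ is uniform. At $(i,j)$ there are two actions. \emph{Quit} leads to a fixed state, and \emph{open} leads to the state $(f,\one\{j=f(i)\})$, which reveals the model.

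Consider the learner that opens at its first permitted opportunity and plays optimally afterwards. Before that opportunity it has no choices to make. Regret is the expected sum of the suboptimality gaps of the actions taken, and only one of this learner's actions can have a nonzero gap. Hence $\Psi_K(\nu)\le2$.

Now permit both actions. Give reward $1$ for quitting and $2\cdot\one\{j=f(i)\}$ for opening. The optimal policy opens exactly when $j=f(i)$, and has value at least $3/2$.

Suppose posterior sampling has not opened before episode $t$. The index $i$ has appeared before with probability at most $(t-1)/n$. If it is new, the sampled value $f'(i)$ is uniform and independent of $j$. So the learner opens with probability at most $t/n$, and the probability that it ever opens is at most $K^2/n=1/4$. Its expected total reward is at most $5K/4$, and its regret is at least $K/4$.\qed

\subsection{Constructing the task: the proof of Proposition~\ref{prop:toll}}
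Set $\eta=1/(2H+1)$ and $\kappa=\eta H$. For a function $F$ on histories, write $\hP F(u,a)=\sum_{x'}\hP(x'|u,a)F(u,a,x')$. We identify $u_{H+1}$ with $\tau$.

\paragraph{Splitting $C$ over the steps.}
Define
\[
W(\tau)=C(\tau),\qquad W(u)=\max_a\hP W(u,a),\qquad\ell(u,a)=W(u)-\hP W(u,a)\ge0,
\]
where the maximum is over all actions, permitted in $z$ or not. Every history has a \emph{free} action, meaning one with $\ell(u,a)=0$. Telescoping gives, for every policy $\pi$,
\begin{equation}\label{eq:split}
\E_\nu^\pi[C]=W(x_1)-\E_\nu^\pi\sum_{h=1}^H\ell(u_h,a_h).
\end{equation}

\paragraph{A capped value function.}
Define, backwards in time,
\[
U(\tau)=\eta R(\tau),\qquad G(u,a)=\ell(u,a)+\hP U(u,a),\qquad U(u)=\min\Big\{\kappa,\sum_a\bar\pi(a|u)G(u,a)\Big\}.
\]
Then $0\le U\le\kappa$. Removing the cap can only increase $U$, so
\begin{equation}\label{eq:cap}
U(x_1)\le\E_\nu^{\bar\pi}\Big[\eta R+\sum_h\ell(u_h,a_h)\Big].
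\end{equation}
Call $u$ \emph{capped} if $\sum_a\bar\pi(a|u)G(u,a)>\kappa$. At an uncapped history, let $\Adv(u,a)=G(u,a)-U(u)$. There we have
\begin{equation}\label{eq:adv}
\Adv(u,a)\ge-\kappa\qquad\text{and}\qquad\sum_a\bar\pi(a|u)\Adv(u,a)=0.
\end{equation}
In particular, some action has $\Adv(u,a)\le0$. Along a trajectory, let $T$ be the first stage at which $u_T$ is capped, or $H+1$ if there is none. Put
\[
Y(\tau)=U(u_T)-\sum_{h<T}\Adv(u_h,a_h).
\]

\paragraph{The task $z'$.}
Before stage $T$, permit the actions with $\Adv(u,a)\le\kappa$. From stage $T$ on, permit only free actions. These sets are nonempty and depend only on the current history. On permitted trajectories, $-H\kappa\le Y\le(H+1)\kappa$. We set $R'=Y+H\kappa$ on these trajectories and $R'=0$ elsewhere. Since $(2H+1)\kappa=H$, this defines a valid task.

\paragraph{The value for the learner.}
On a permitted trajectory, $\ell(u_h,a_h)=0$ for $h\ge T$. Therefore
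\[
Y(\tau)+\sum_{h=1}^H\ell(u_h,a_h)=U(x_1)+\sum_{h<T}\big(U(u_{h+1})-\hP U(u_h,a_h)\big).
\]
The event $\{h<T\}$ is determined by $u_h$, so the last sum has mean zero under $\PP_\nu^\pi$. By \eqref{eq:split} and \eqref{eq:cap}, every permitted policy satisfies
\begin{equation}\label{eq:learner}
\E_\nu^\pi[Y-C]=U(x_1)-W(x_1)\le\E_\nu^{\bar\pi}[\eta R-C].
\end{equation}

\paragraph{The value for an agent who knows the model.}
Let $\QQ$ be the law obtained by drawing $P\sim\nu$ and running $\pi_P$, the optimal policy for the original task $z$, in $P$. Its occupancy measure is $\bar q$. Thus, under $\QQ$, the conditional law of $a_h$ given $u_h$ is $\bar\pi(\cdot|u_h)$.

Let $B$ be the first stage $h<T$ with $\Adv(u_h,a_h)>\kappa$, or $\infty$ if there is none. Define $\pi_P'$ to follow $\pi_P$ before stage $\min\{B,T\}$. From that stage on, it takes actions with $\Adv\le0$ until it reaches a capped history, and free actions thereafter. This policy is permitted in $z'$. Couple its trajectory $\tau'$ with the trajectory $\tau$ of $\pi_P$ so that they agree until the switch.

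If $B=\infty$, then $Y(\tau')=Y(\tau)$. Also $U(u_T)\ge\eta R(\tau)$, because $U(u_T)$ equals either $\kappa$ or $\eta R(\tau)$. If $B<\infty$, then $U\ge0$ and $\Adv(u_B,a_B)>\kappa\ge\eta R(\tau)$ give
\[
Y(\tau')\ge-\sum_{h<B}\Adv(u_h,a_h)\ge\eta R(\tau)-\sum_{h\le B}\Adv(u_h,a_h).
\]
In both cases, with $T$, $B$ and the summands evaluated along $\tau$,
\[
Y(\tau')\ge\eta R(\tau)-\sum_{h=1}^H\one\{h<T,\ h\le B\}\,\Adv(u_h,a_h).
\]
The indicator is determined by $u_h$, so by \eqref{eq:adv} each summand has mean zero under $\QQ$. It follows that
\begin{equation}\label{eq:informed}
\E_\nu[V_P^*(z')]\ge H\kappa+\eta\,\E_\QQ[R]=H\kappa+\eta\,\E_\nu[V_P^*(z)].
\end{equation}
Combining \eqref{eq:learner} and \eqref{eq:informed}, the terms $H\kappa$ cancel and
\[
\Gamma(z',C)\ge\eta\,\E_\nu[V_P^*(z)]-\E_\nu^{\bar\pi}[\eta R-C],
\]
which is the claim.\qed

\subsection{Regret bound: the proof of Theorem~\ref{thm:mix}}
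In episode $t$, apply Proposition~\ref{prop:toll} to $\nu_t$, the announced task and $C(\tau)=\Psi_{K-t}(\nu_t^\tau)$. By definition, $\Gamma(z',C)\le\Psi_{K-t+1}(\nu_t)$. Hence the expected regret of occupancy mixing in this episode is at most
\[
(2H+1)\,\E\big[\Psi_{K-t+1}(\nu_t)-\Psi_{K-t}(\nu_{t+1})\big].
\]
Summing over $t=1,\dots,K$ proves the theorem.\qed

\end{document}
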